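\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mmm}{\mathcal{M}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\qu}{\mathrm{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

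\begin{document}
\title{Limits of majorization flow\\ in the presence of side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorization flow exists because every total variation ball contains a vector that is majorized by all its members. We ask how far from the center of a ball of radius $\eps$ such a common lower bound may have to lie when a $d$-valued random variable comes with side information, and majorization is replaced by conditional majorization. For classical side information with $n$ values, the worst-case distance is $\min\{n\eps,\eps^{2/d}\}$, up to factors depending only on $d$. For quantum side information and $d\geq3$, it can exceed an absolute constant however small $\eps$ is. A side system of dimension $O(\eps^{-1}\sqrt{\log(2/\eps)})$ suffices for this, and for fixed $d$ a dimension of order $\eps^{-1}$ is necessary.
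\end{abstract}

\section{Introduction}

Different entropies usually disagree about which of two distributions is the more uncertain. One would therefore expect them to disagree about which distribution is the most uncertain in a given neighborhood. For neighborhoods in total variation distance they do not. The ball of radius $\eps$ around a probability vector $p$ has a least element $\mmm_\eps(p)$ in the majorization order, and this element maximizes every Schur concave function on the ball \cite{HY10,HD17,HOS18}. The same holds for classical majorization relative to a fixed reference distribution \cite{vNW17,Gou26}.

Hanson and Datta \cite{HD19} named the path $\eps\mapsto\mmm_\eps(p)$ the \emph{majorization flow}. By differentiating along it, they obtained continuity bounds for whole families of entropies in a single argument, together with a formula for optimal Lipschitz constants. Their method uses two features of the path: it moves at unit speed until it reaches the uniform distribution, and at time $\eps$ it lies below the entire $\eps$-ball. They also showed that both features carry over to quantum states of a single system.

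In cryptography and source coding, uncertainty is measured from the viewpoint of an observer who holds side information. The corresponding order is \emph{conditional majorization} \cite{GGH18,GWBG22}, whose additive monotones were recently classified in the classical case \cite{RHT26}. Tight continuity bounds are known for the conditional Shannon entropy \cite{AS20}, for Arimoto's conditional entropies of order below one \cite{JD20}, and for several quantum conditional entropies \cite{BCK26,CL26}. The proof in \cite{JD20} uses a special case of conditional majorization. Each of these works treats a particular entropy or family, and it is natural to look for a conditional majorization flow that serves all of them, perhaps moving faster by a constant factor.

We show that no such flow exists once the random variable has three values, and we quantify the failure. With classical side information the best possible substitute is of H\"older type, with an exponent fixed by the alphabet size. With quantum side information of unrestricted dimension, there is no uniform modulus of continuity at all. We are not aware of earlier bounds for this problem.

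\paragraph{Overview and summary of contributions}
\begin{itemize}
\item In Section~\ref{sec:main}, we define an \emph{$\eps$-minorant} of a state as a common lower bound of its $\eps$-ball under conditional majorization, and state our two main results, Theorems~\ref{thm:classical} and~\ref{thm:quantum}. Throughout, $d$ is the size of the alphabet and $n$ is the size of the side system.
\item In Section~\ref{sec:upper}, we show that every joint distribution has an $\eps$-minorant within distance $\min\{2n\eps,11\sqrt d\,\eps^{2/d}\}$. It is obtained by running the ordinary majorization flow on each conditional distribution for a suitable time.
\item In Section~\ref{sec:lower}, we construct joint distributions showing that this is optimal for all $n$ and $\eps\leq1$, up to a factor depending on $d$. The obstruction is already present if one only asks to dominate the additive conditional entropies.
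\item In Section~\ref{sec:quantum}, we construct, for $d\geq3$ and arbitrarily small $\eps$, classical-quantum states whose $\eps$-minorants all lie at least a constant distance away. For fixed $d$, the dimension of their side system is optimal up to a factor of order $\sqrt{\log(2/\eps)}$.
\item In Appendix~\ref{app:binary}, we show that for a bit with classical side information, every ball does have a least element.
\end{itemize}

\section{Notation and definitions}\label{sec:notation}

Fix $d\geq2$. Let $\cP\subset\R^d$ be the probability simplex, $u$ the uniform distribution, and $e_1,\dotsc,e_d$ the standard basis. We call a vector \emph{sorted} if its entries are non-increasing. The total variation and trace distances are $\TV(p,q)=\frac12\|p-q\|_1$ and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $B_\eps(\cdot)$ denotes a closed ball in either. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\|\cdot\|$ for the operator norm, and $(\cdot)_+$ for the positive part. The R\'enyi entropy is $H_\alpha(p)=\frac1{1-\alpha}\log\sum_xp_x^\alpha$, with logarithms to base $2$.

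\paragraph{Majorization and its flow}
We write $q\prec p$ if $q=Ap$ for a doubly stochastic matrix $A$. For $0\leq s\leq\TV(p,u)$, the vector $\mmm_s(p)$ is obtained by clipping the entries of $p$ at levels $b_-\leq\frac1d\leq b_+$:
\begin{equation}\label{eq:clip}
\mmm_s(p)_x=\min\{\max\{p_x,b_-\},b_+\},\qquad \sum_x(p_x-b_+)_+=\sum_x(b_--p_x)_+=s.
\end{equation}
For larger $s$ we set $\mmm_s(p)=u$. Then $\mmm_s(p)\in B_s(p)$, we have $\mmm_s(p)\prec q$ for all $q\in B_s(p)$, and $\mmm_{s+t}=\mmm_s\circ\mmm_t$; see \cite[Proposition 5.1]{HD19}.

Let $\cF$ be the cone of symmetric, convex, continuously differentiable functions on $\R^d$. For $\varphi\in\cF$, put
\[
\Gamma_\varphi(p):=\max_x\partial_x\varphi(p)-\min_x\partial_x\varphi(p).
\]
By symmetry and convexity, the maximum is attained at every largest entry of $p$, and the minimum at every smallest entry. Thus $\Gamma_\varphi(p)$ is additive in $\varphi$. It is also continuous in $p$ and vanishes at $u$. The integral formula of \cite[Theorem 3.1]{HD19}, applied to $-\varphi$, reads
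\begin{equation}\label{eq:integral}
\varphi(\mmm_s(p))=\varphi(p)-\int_0^s\Gamma_\varphi(\mmm_t(p))\,\mathrm dt.
\end{equation}

\paragraph{Conditional majorization of joint distributions}
Let $\cJ_{d,n}$ be the set of joint distributions of $X\in\{1,\dotsc,d\}$ and $Y\in\{1,\dotsc,n\}$. We view $P\in\cJ_{d,n}$ as a matrix with columns $w_yp^y$, where $w$ is the marginal of $Y$ and $p^y\in\cP$ is the conditional distribution (arbitrary if $w_y=0$). Following \cite{GGH18}, we write $R\prec_cQ$ if
\begin{equation}\label{eq:cond-maj}
R=\sum_jA^{(j)}QE^{(j)},
\end{equation}
where the $A^{(j)}$ are doubly stochastic, and the $E^{(j)}$ are entrywise non-negative with a row-stochastic sum. For a function $\varphi$ on $\cP$, set $\varphi[P]:=\sum_yw_y\varphi(p^y)$. Then
\begin{equation}\label{eq:characterization}
R\prec_cQ\quad\iff\quad\varphi[R]\leq\varphi[Q]\ \text{ for all }\varphi\in\cF.
\end{equation}
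Indeed, \cite[Theorem 1 and Equation (7)]{GGH18} give this equivalence both for the class of all symmetric convex functions and for the subclass of maxima of finite, permutation-invariant families of linear functions. Such a maximum $\max_a\ip ap$ is the uniform limit, as $t\to\infty$, of the functions $t^{-1}\ln\sum_a\exp(t\ip ap)$, which belong to $\cF$.

\paragraph{Conditional majorization of classical-quantum states}
Let $\cS_{d,n}$ be the set of states $\rho=\sum_x|x\rangle\langle x|\otimes\rho_x$ on $\C^d\otimes\C^n$, and write $\rho_B=\sum_x\rho_x$. As in \cite{GGH18}, we write $\sigma\prec_c\rho$ if $\sigma_{x'}=\sum_{j,x}A^{(j)}_{x'x}\cE_j(\rho_x)$ for doubly stochastic matrices $A^{(j)}$ and completely positive maps $\cE_j$ whose sum is trace-preserving. These operations are closed under composition and convex combination.

If $\sigma\prec_c\rho$, then there are completely positive maps $\cN_{x'x}$ and a channel $\cN$ such that
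\begin{equation}\label{eq:balanced}
\sigma_{x'}=\sum_x\cN_{x'x}(\rho_x),\qquad \sum_{x'}\cN_{x'x}=\cN\ \ \forall x,\qquad\sum_x\cN_{x'x}=\cN\ \ \forall x'.
\end{equation}
The definition in \cite{GWBG22} is more permissive: it allows any bipartite channel $\Xi$ that does not signal from $X$ to $B$ and maps states of the form $u\otimes\xi_B$ to states of that form. These two conditions give the two sum rules in \eqref{eq:balanced} for $\cN_{x'x}=\langle x'|\Xi(|x\rangle\langle x|\otimes\cdot\,)|x'\rangle$. Our quantum lower bound uses only \eqref{eq:balanced}, and our upper bound uses only the operations of \cite{GGH18}. Both therefore hold under either definition.

\section{Majorization flow with side information}\label{sec:main}

We call $R\in\cJ_{d,n}$ an \emph{$\eps$-minorant} of $P\in\cJ_{d,n}$ if
\[
R\prec_cQ\qquad\text{for all }Q\in B_\eps(P).
\]
Equivalently, $H(R)\geq\sup_{Q\in B_\eps(P)}H(Q)$ for every function $H$ that reverses the order $\prec_c$. The same definition applies in $\cS_{d,n}$. Minorants always exist, since one may take $X$ uniform and independent of the side information. The question is how close to the center they can be chosen, and we define
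\begin{align*}
\omega^{\cl}_{d,n}(\eps)&:=\sup_{P\in\cJ_{d,n}}\inf\{\TV(P,R):R\text{ is an $\eps$-minorant of }P\},\\
\omega^{\qu}_{d,n}(\eps)&:=\sup_{\rho\in\cS_{d,n}}\inf\{T(\rho,\sigma):\sigma\text{ is an $\eps$-minorant of }\rho\}.
\end{align*}
A conditional majorization flow of speed at most $v$ would bound these quantities by $v\eps$. In particular, the ordinary flow gives $\omega^\cl_{d,1}(\eps)\leq\eps$.

\begin{theorem}[Classical side information]\label{thm:classical}
For each $d\geq2$ there is $c_d>0$ such that, for all $n\geq1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:classical}
c_d\min\{n\eps,\eps^{2/d}\}\leq\omega^\cl_{d,n}(\eps)\leq\min\{2n\eps,\,11\sqrt d\,\eps^{2/d}\}.
\end{equation}
\end{theorem}
The two inequalities are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[Quantum side information]\label{thm:quantum}
There are absolute constants $c,C>0$ such that, for all $d\geq3$ and $\eps\in(0,1]$,
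\begin{equation}\label{eq:q-lower}
\omega^\qu_{d,n}(\eps)\geq c\qquad\text{whenever}\quad n\geq C\eps^{-1}\sqrt{\log(2/\eps)}.
\end{equation}
Conversely, for all $d\geq2$, $n\geq1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:q-upper}
\omega^\qu_{d,n}(\eps)\leq2d\sqrt{n\eps}.
\end{equation}
\end{theorem}
The proof is given in Section~\ref{sec:quantum}.

\begin{remark}
Both lower bounds use only perturbations that leave the marginal of the side information unchanged. Their proofs also apply verbatim if the minorant may use a larger side system than the center of the ball.
\end{remark}

\paragraph{Comparison to the unconditional flow}
For a trit and small $\eps$, the worst-case distance to the nearest minorant is thus $\eps$ without side information, of order $\eps^{2/3}$ with arbitrary classical side information, and of order $1$ with arbitrary quantum side information. The speed of a conditional flow therefore cannot be bounded independently of $n$. Moreover, the reduction of the quantum problem to the classical one in \cite[Section 4]{HD19} has no counterpart for minorants.

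This is consistent with the continuity bounds recalled in the introduction, which do not depend on $n$. In our examples, a perturbation of size $\eps$ acts on a small part of the side system, and each part is singled out by a different test of the order. A minorant has to pass all of these tests, so it must differ from the center on every part.

We do not determine the best dependence on $d$ in \eqref{eq:classical}, the best constant $c$, or whether the logarithm in \eqref{eq:q-lower} is needed. For a bit with quantum side information, we claim only \eqref{eq:q-upper}.

\section{Minorants from majorization flow}\label{sec:upper}

For $P\in\cJ_{d,n}$ and $s\in[0,1]^n$, let $R_s$ be the joint distribution with columns $w_y\mmm_{s_y}(p^y)$. Since $\TV(P,R_s)\leq\sum_yw_ys_y$, the upper bound in \eqref{eq:classical} is a consequence of the following result.

\begin{theorem}\label{thm:upper}
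For every $P\in\cJ_{d,n}$ and $\eps\in(0,1]$, there is $s\in[0,1]^n$ such that $R_s$ is an $\eps$-minorant of $P$ and $\sum_yw_ys_y\leq\min\{2n\eps,11\sqrt d\,\eps^{2/d}\}$.
\end{theorem}

By duality, the proof reduces to comparing the Lipschitz envelope of a sum of convex functions with a sum of Lipschitz envelopes. We begin with the properties of these envelopes.

\paragraph{Lipschitz envelopes}
For $\varphi\in\cF$, $\lambda\geq0$ and $p,z\in\cP$, define the envelope and the tangent plane
\[
\varphi^{(\lambda)}(p):=\min_{q\in\cP}\{\varphi(q)+\lambda\TV(p,q)\},\qquad L_{\varphi,z}(p):=\varphi(z)+\ip{\nabla\varphi(z)}{p-z}.
\]

\begin{proposition}\label{prop:envelope}
Let $\varphi\in\cF$, $\lambda\geq0$ and $p\in\cP$.
\begin{enumerate}[(a)]
\item The function $s\mapsto\varphi(\mmm_s(p))$ is convex, and $\varphi^{(\lambda)}(p)=\min_{0\leq s\leq1}\{\varphi(\mmm_s(p))+\lambda s\}$.
\item The function $s\mapsto(\varphi-\varphi^{(\lambda)})(\mmm_s(p))$ is non-increasing.
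\item If $\Gamma_\varphi(z)\leq\lambda$, then $L_{\varphi,z}\leq\varphi^{(\lambda)}$ on $\cP$. Equality holds at $p$ if $z$ is the first point on the path $s\mapsto\mmm_s(p)$ at which $\Gamma_\varphi\leq\lambda$.
\item For all $P,Q\in\cJ_{d,n}$, we have $\varphi^{(\lambda)}[P]\leq\varphi[Q]+2\lambda\TV(P,Q)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Since $\varphi$ is Schur convex, $\varphi(\mmm_s(p))=\min\{\varphi(q):q\in B_s(p)\}$. This gives the formula. It also gives convexity, because $\varphi$ and the set $\{(q,s):q\in B_s(p)\}$ are convex.

(b) By (a) and \eqref{eq:integral}, the function $t\mapsto\Gamma_\varphi(\mmm_t(p))$ is non-increasing, and
\[
(\varphi-\varphi^{(\lambda)})(p)=\int_0^\infty\big(\Gamma_\varphi(\mmm_t(p))-\lambda\big)_+\,\mathrm dt.
\]
By the semigroup property, replacing $p$ by $\mmm_s(p)$ raises the lower limit of integration to $s$.

(c) For all $q,q'\in\cP$,
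\[
L_{\varphi,z}(q')=L_{\varphi,z}(q)+\ip{\nabla\varphi(z)}{q'-q}\leq\varphi(q)+\Gamma_\varphi(z)\TV(q',q),
\]
which proves the inequality. Let $z=\mmm_s(p)$, with $s\geq0$ minimal such that $\Gamma_\varphi(z)\leq\lambda$. Then $s\leq\TV(p,u)$, and either $s=0$ or $\Gamma_\varphi(z)=\lambda$. By \eqref{eq:clip}, the positive and negative parts of $p-z$ have mass $s$, and are supported on the largest and the smallest entries of $z$, respectively. Hence
\[
L_{\varphi,z}(p)=\varphi(z)+s\Gamma_\varphi(z)=\varphi(z)+\lambda s\geq\varphi^{(\lambda)}(p).
\]

(d) Adding a constant, assume that $\varphi(u)=0$, so that $0\leq\varphi^{(\lambda)}\leq\varphi$ on $\cP$. For each $y$, write the tangent plane that (c) assigns to $p^y$ as a linear function $\ip{a^y}{\cdot}$ on $\cP$. The entries of $a^y$ differ from each other by at most $\lambda$, and $\ip{a^y}u\leq0\leq\ip{a^y}{p^y}$. So they all lie in $[-\lambda,\lambda]$, and
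\[
\varphi^{(\lambda)}[P]=\sum_{x,y}a^y_xP_{xy}\leq\sum_{x,y}a^y_xQ_{xy}+\lambda\|P-Q\|_1\leq\varphi[Q]+2\lambda\TV(P,Q).\qedhere
\]
\end{proof}

\paragraph{The envelope of a sum}
The point of the next estimate is that it does not depend on the number $k$ of summands.

\begin{proposition}\label{prop:sum}
Let $\varphi_1,\dotsc,\varphi_k\in\cF$, let $\Phi=\sum_i\varphi_i$, and let $0<\theta\leq\frac12$. There are $\lambda_1,\dotsc,\lambda_k\geq0$ with $\sum_i\lambda_i\leq2\theta^{-(d-2)}$ such that
\begin{equation}\label{eq:sum}
\Phi^{(1)}(p)\leq\sum_i\varphi_i^{(\lambda_i)}(p)+8\sqrt d\,\theta^2\qquad\text{for all }p\in\cP.
\end{equation}
\end{proposition}
\begin{remark}
We select tangent planes using a net in a combination of position and slope. This device comes from the approximation of convex bodies by polytopes \cite{Dud74,BI75}. Applied to the whole simplex it would need of order $\theta^{-(d-1)}$ planes, which leads to the exponent $2/(d+1)$ in Theorem~\ref{thm:upper}. Monotonicity along the majorization flow saves one dimension and yields the sharp exponent.
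\end{remark}
\begin{proof}
All the functions in \eqref{eq:sum} are symmetric, so it suffices to treat sorted $p$. Let $z(p)$ be the first point on the path of majorization flow from $p$ at which $\Gamma_\Phi\leq1$; it is again sorted. Write $a(p)=\nabla\Phi(z(p))$ and $L_p=L_{\Phi,z(p)}$. By Proposition~\ref{prop:envelope}(c), $L_p\leq\Phi^{(1)}$ with equality at $p$. Therefore
\begin{equation}\label{eq:gap}
\Phi^{(1)}(p)-L_q(p)\leq\big(L_p(p)-L_q(p)\big)+\big(L_q(q)-L_p(q)\big)=\ip{a(p)-a(q)}{p-q}.
\end{equation}

We first prove \eqref{eq:sum} on the closed sets
\[
\cA_1=\{p\in\cP\text{ sorted}:\Gamma_\Phi(p)\geq1\},\qquad\cA_2=\{p\in\cP\text{ sorted}:p_d=0\}.
\]
Let $e=e_1-e_d$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $\{u,e\}^\perp$ and $\{u,e_d\}^\perp$, which both have dimension $d-2$. For $p\in\cA_1$ we have $\ip{a(p)}e=\Gamma_\Phi(z(p))=1$. So if $p,q\in\cA_1$, then $a(p)-a(q)\perp e$, while $p-q\perp u$ and $e\perp u$. If $p,q\in\cA_2$, then $p-q$ lies in the range of $\Pi_2$. In both cases, for $p,q\in\cA_\nu$,
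\begin{equation}\label{eq:project}
\ip{a(p)-a(q)}{p-q}=\ip{\Pi_\nu(a(p)-a(q))}{\Pi_\nu(p-q)}\leq\tfrac14|J_\nu(p)-J_\nu(q)|^2,
\end{equation}
where
\[
J_\nu(p):=\Pi_\nu\big(\kappa^{-1}a(p)+\kappa p\big),\qquad\kappa^2=\sqrt d/2.
\]
The entries of $a(p)$ lie in an interval of length $1$ and $\Pi_\nu$ annihilates constant vectors, so $|\Pi_\nu a(p)|\leq\kappa^2$. Since $|p|\leq1$, this gives $|J_\nu(p)|\leq2\kappa$.

Choose a maximal subset $\mathcal Z_\nu\subseteq\cA_\nu$ whose images under $J_\nu$ are pairwise more than $8\kappa\theta$ apart. Comparing volumes, it has at most $(1+\frac1{2\theta})^{d-2}\leq\theta^{-(d-2)}$ elements. Put $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$ and
\begin{equation}\label{eq:lambda}
\lambda_i:=\max_{q\in\mathcal Z}\Gamma_{\varphi_i}(z(q)).
\end{equation}
By additivity of $\Gamma$,
\begin{equation}\label{eq:budget}
\sum_i\lambda_i\leq\sum_{q\in\mathcal Z}\Gamma_\Phi(z(q))\leq\#\mathcal Z,
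\end{equation}
which is at most $2\theta^{-(d-2)}$. By Proposition~\ref{prop:envelope}(c),
\begin{equation}\label{eq:split}
L_q=\sum_iL_{\varphi_i,z(q)}\leq\sum_i\varphi_i^{(\lambda_i)}\qquad\text{for all }q\in\mathcal Z.
\end{equation}
Each $p\in\cA_\nu$ has some $q\in\mathcal Z_\nu$ for which the right-hand side of \eqref{eq:project} is at most $16\kappa^2\theta^2=8\sqrt d\,\theta^2$. Together with \eqref{eq:gap} and \eqref{eq:split}, this proves \eqref{eq:sum} on $\cA_1\cup\cA_2$.

Any other sorted $p$ has $\Gamma_\Phi(p)<1$ and $p_d>0$. Let $t\in(0,p_d]$ be minimal such that $p':=p+te$ belongs to $\cA_1\cup\cA_2$. By continuity, $\Gamma_\Phi(p')\leq1$, so Proposition~\ref{prop:envelope}(c) shows that $\Phi^{(1)}=\Phi$ at both $p$ and $p'$. Clipping $p'$ at the levels $p_d$ and $p_1$ shows that $\mmm_t(p')=p$. Hence, by Proposition~\ref{prop:envelope}(b),
\[
\Phi^{(1)}(p)-\sum_i\varphi_i^{(\lambda_i)}(p)=\sum_i\big(\varphi_i-\varphi_i^{(\lambda_i)}\big)(p)\leq\sum_i\big(\varphi_i-\varphi_i^{(\lambda_i)}\big)(p')\leq8\sqrt d\,\theta^2.\qedhere
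\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=\min\{2n\eps,11\sqrt d\,\eps^{2/d}\}$, and suppose that no suitable $s$ exists. By \eqref{eq:characterization} and compactness of $[0,1]^n$, there are finitely many $\varphi_i\in\cF$ and $Q_i\in B_\eps(P)$ such that the functions
\[
f_0(s)=\sum_yw_ys_y-\delta,\qquad f_i(s)=\varphi_i[R_s]-\varphi_i[Q_i]\quad(i=1,\dotsc,k)
\]
are nowhere simultaneously non-positive. They are continuous, and convex by Proposition~\ref{prop:envelope}(a). The minimax theorem therefore provides $t_0,\dotsc,t_k\geq0$ with $\min_s\sum_it_if_i(s)>0$. Increasing $t_0$ slightly and rescaling, we may assume that $t_0=1$, and we absorb each remaining $t_i$ into $\varphi_i$. Let $\Phi=\sum_i\varphi_i$. Minimizing over each $s_y$ by means of Proposition~\ref{prop:envelope}(a), we obtain
\begin{equation}\label{eq:dual}
G:=\Phi^{(1)}[P]-\sum_i\varphi_i[Q_i]>\delta.
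\end{equation}

We bound $G$ in two ways. First, define $\lambda_i$ by \eqref{eq:lambda} with $\mathcal Z=\{p^1,\dotsc,p^n\}$; neither this definition nor \eqref{eq:budget} and \eqref{eq:split} require sorted vectors. Then $\sum_i\lambda_i\leq n$, and $\Phi^{(1)}(p^y)=L_{p^y}(p^y)\leq\sum_i\varphi_i^{(\lambda_i)}(p^y)$ for every $y$. Proposition~\ref{prop:envelope}(d) gives $G\leq2n\eps$.

Second, let $\theta=\eps^{1/d}$. If $\theta\leq\frac12$, then Propositions~\ref{prop:sum} and~\ref{prop:envelope}(d) give
\[
G\leq8\sqrt d\,\theta^2+4\eps\theta^{-(d-2)}=(8\sqrt d+4)\eps^{2/d}\leq11\sqrt d\,\eps^{2/d}.
\]
If $\theta>\frac12$, then $\Phi^{(1)}\leq\Phi(u)+1$ and $\varphi_i[Q_i]\geq\varphi_i(u)$ give $G\leq1\leq11\sqrt d\,\eps^{2/d}$. Thus $G\leq\delta$, contradicting \eqref{eq:dual}.
\end{proof}

\section{A matching lower bound from conditional R\'enyi entropies}\label{sec:lower}

Collect $d-1$ R\'enyi entropies into the map
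\[
h:\cP\to\R^{d-1},\qquad h(p)=\big(H_{1/d}(p),H_{2/d}(p),\dotsc,H_{(d-1)/d}(p)\big).
\]
For a non-zero vector $\tau\in\R^{d-1}$ with non-negative entries, define
\[
H_\tau(X|Y)_P:=\min_{y:\,w_y>0}\ip\tau{h(p^y)}.
\]
This quantity reverses conditional majorization. Indeed, $\ip\tau{h(\cdot)}$ is concave and symmetric, and under \eqref{eq:cond-maj} each conditional distribution of $R$ of positive weight is a mixture of permuted conditional distributions of $Q$ of positive weight. It is also additive on product distributions. After division by $\sum_i\tau_i$ it is a conditional entropy in the sense of \cite[Definition I.1]{RHT26}, namely the limit $t\to-\infty$ of the family in Equation (9) of that work.

Every $\eps$-minorant satisfies the hypothesis of the next theorem, which therefore implies the lower bound in \eqref{eq:classical}.

\begin{theorem}\label{thm:lower}
For each $d\geq2$ there is $c_d>0$ with the following property. For all $n\geq1$ and $\eps\in(0,1]$ there is $P\in\cJ_{d,n}$ such that, if
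\[
H_\tau(X|Y)_R\geq H_\tau(X|Y)_Q\qquad\text{for all $\tau$ and all }Q\in B_\eps(P),
\]
then $\TV(P,R)\geq c_d\min\{n\eps,\eps^{2/d}\}$.
\end{theorem}
\begin{proof}
We use $h$ as a system of local coordinates, and place the conditional distributions on a sphere in these coordinates.

Fix $p^\circ\in\cP$ with distinct positive entries. If a vector $v$ with $\sum_xv_x=0$ is annihilated by the differential of $h$ at $p^\circ$, then $\sum_xv_x(p^\circ_x)^{-k/d}=0$ for $k=0,\dotsc,d-1$. This is a Vandermonde system, so $v=0$. By the inverse function theorem there are $\varrho>0$ and a smooth map $g$, from the closed unit ball of $\R^{d-1}$ to the relative interior of $\cP$, such that $h(g(a))=h(p^\circ)+\varrho a$. There is a constant $C_d$ such that
\begin{equation}\label{eq:chart}
\TV(g(a),g(a'))\leq C_d|a-a'|,\qquad|h(q)-h(g(a))|\leq C_d\TV(q,g(a))
\end{equation}
for all $a,a'$ in the ball and all $q\in\cP$. The second inequality holds because $h$ is Lipschitz near the compact image of $g$ and bounded on $\cP$.

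Next we choose $m\leq n$, $\gamma\in(0,1]$, and unit vectors $\tau^1,\dotsc,\tau^m\in\R^{d-1}$ with non-negative entries, such that
\begin{equation}\label{eq:packing}
\ip{\tau^j}{\tau^k}\leq1-\gamma\ \ (j\neq k),\qquad\gamma\geq\frac{\eps^{2/d}}{32d},\qquad m\eps\geq\min\{n\eps,\eps^{2/d}\}.
\end{equation}
For $d=2$ take $m=\gamma=1$. For $d\geq3$ take $m=\min\{n,\lceil\eps^{-(d-2)/d}\rceil\}$. A grid in the cube $[0,d^{-1/2}]^{d-2}$ contains $m$ points at mutual distance at least $m^{-1/(d-2)}/(2\sqrt d)$. Lift them to the unit sphere by appending a non-negative coordinate. This gives the first inequality with $\gamma=m^{-2/(d-2)}/(8d)$. The second follows from $m\leq2\eps^{-(d-2)/d}$, and the third from the choice of $m$.

Let $P$ have $Y$ uniform on $\{1,\dotsc,m\}$ and $p^j=g(-\tau^j)$. Put $t=\min\{\gamma,m\eps/C_d\}$, and let $Q_j$ be obtained from $P$ by replacing $p^j$ with $g(-(1-t)\tau^j)$. By \eqref{eq:chart}, $\TV(P,Q_j)\leq C_dt/m\leq\eps$. Since $t\leq\gamma$, the minimum defining $H_{\tau^j}(X|Y)_{Q_j}$ is attained at $y=j$, and so
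\[
H_{\tau^j}(X|Y)_{Q_j}=\ip{\tau^j}{h(p^j)}+\varrho t.
\]

Let $R$ satisfy the hypothesis and have columns $w'_yr^y$. When $w'_y=0$, choose $r^y$ to be one of the conditional distributions of positive weight. Then $\ip{\tau^j}{h(r^j)-h(p^j)}\geq\varrho t$ for every $j\leq m$, and \eqref{eq:chart} gives $\TV(p^j,r^j)\geq\varrho t/C_d$. Finally,
\[
\tfrac1m\|p^j-r^j\|_1\leq\big\|\tfrac1mp^j-w'_jr^j\big\|_1+\big|w'_j-\tfrac1m\big|\leq2\big\|\tfrac1mp^j-w'_jr^j\big\|_1.
\]
Summing over $j$ yields $\TV(P,R)\geq\varrho t/(2C_d)$. The claim now follows from \eqref{eq:packing}.
\end{proof}

\section{Quantum side information and proof of Theorem~\ref{thm:quantum}}\label{sec:quantum}

The classical example consists of $m$ parts, each of which can be separated from all the others by a monotone. The margin $\gamma$ must shrink as $m$ grows, because the simplex is compact. With matrices in place of numbers, the margin can stay constant. This phenomenon underlies the non-separability of the set of operator spaces of a fixed dimension larger than two \cite{JP95}. We use it in the following form, which is the case $\delta=\frac12$ of a theorem of Pisier.

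\begin{theorem}[{\cite[Theorem 1.3]{Pis14}}]\label{thm:pisier}
There are an integer $r\geq2$ and a constant $\beta>0$ such that, for every $N\geq1$, there is a family of at least $\exp(\beta N^2)$ tuples $(U^j_1,\dotsc,U^j_r)$ of $N\times N$ unitaries satisfying
\[
\Big\|\sum_{i=1}^rU_i^kA(U_i^j)^*\Big\|_2\leq\frac r2\|A\|_2\qquad\text{for all $j\neq k$ and all }A\in\C^{N\times N}.
\]
\end{theorem}

\subsection{Separated pairs of Hermitian matrices}

Once $\rho_B$ is fixed, a state with $d=3$ is described by only two Hermitian matrices. We therefore have to encode each of Pisier's tuples in such a pair.

\begin{proposition}\label{prop:pairs}
There are absolute constants $c_0>0$, $C_0\geq1$ and $\lambda\in(0,C_0]$ with the following property. For every $m\geq2$ there are an integer $\ell\leq C_0\sqrt{\log m}$ and $\ell\times\ell$ matrices $D\geq0$, $S_j=S_j^*$ and $K_j$, for $j=1,\dotsc,m$, all of operator norm at most $C_0$, such that the quadratic forms
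\[
q_{kj}(K):=\tr[K^*S_kK]+2\tr[K^*DKD]+\tr[K^*K(S_j-\lambda\one)]
\]
satisfy $q_{jj}(K_j)\geq c_0\ell$ for all $j$, and $q_{kj}(K)\leq0$ for all $k\neq j$ and all $K\in\C^{\ell\times\ell}$.
\end{proposition}
\begin{remark}
Encoding several unitaries in two self-adjoint block matrices is also the idea behind the recent counterexamples to the Smith--Ward problem \cite{Sch26,Har26}. Here we need a separation that survives errors in trace norm, and a test in which $S_k$ and $D$ have positive coefficients. We obtain both from a second-order perturbation argument, of the kind used for Hamiltonian gadgets \cite{KKR06}.
\end{remark}
\begin{proof}
Take $m$ tuples from Theorem~\ref{thm:pisier} with $N=\lceil\sqrt{\beta^{-1}\ln m}\,\rceil$, and set $\ell=(r+2)N$. We regard $\ell\times\ell$ matrices as $(r+2)\times(r+2)$ arrays of $N\times N$ blocks. Let $D=\diag(1,2,\dotsc,r+2)\otimes\one_N$. Let $G_j$ be the Hermitian matrix whose only non-zero blocks below the diagonal are
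\[
(G_j)_{r+1,i}=(r+1-i)\one_N,\qquad(G_j)_{r+2,i}=(r+2-i)U^j_i\qquad(i=1,\dotsc,r),
\]
and whose diagonal blocks vanish. We set $S_j=\eta G_j-D^2$, where $\eta>0$ is chosen below.

Fix $j$ and $k$, and define the maps
\[
\Delta K=DK-KD,\qquad VK=G_kK+KG_j.
\]
Both are self-adjoint for the Hilbert--Schmidt inner product, and $\|V\|\leq v:=2(r+2)^2$. Expanding $\|\Delta K\|_2^2$ shows that
\begin{equation}\label{eq:form}
q_{kj}(K)=\eta\ip K{VK}-\|\Delta K\|_2^2-\lambda\|K\|_2^2.
\end{equation}
The map $\Delta$ multiplies the block $(a,b)$ by $a-b$. It thus annihilates block-diagonal matrices, and it is invertible on the space of matrices $Y$ with vanishing diagonal blocks, where $\|Y\|_2\leq\|\Delta Y\|_2$. If $Z=\diag(Z_1,\dotsc,Z_{r+2})$ is block diagonal, then $VZ$ has vanishing diagonal blocks, and
\begin{equation}\label{eq:F}
F(Z):=\|\Delta^{-1}VZ\|_2^2=2\sum_{i=1}^r\Big(\|Z_i+Z_{r+1}\|_2^2+\|Z_i+(U^k_i)^*Z_{r+2}U^j_i\|_2^2\Big).
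\end{equation}

Suppose that $k\neq j$. Put $x^2=\|Z_{r+1}\|_2^2+\|Z_{r+2}\|_2^2$ and $y^2=\sum_{i\leq r}\|Z_i\|_2^2$, with $x,y\geq0$. By Theorem~\ref{thm:pisier},
\[
\sum_{i=1}^r\|Z_{r+1}+(U^k_i)^*Z_{r+2}U^j_i\|_2^2=rx^2+2\operatorname{Re}\Big\langle\sum_{i=1}^rU^k_iZ_{r+1}(U^j_i)^*,Z_{r+2}\Big\rangle\leq\frac{3r}2x^2.
\]
Expanding \eqref{eq:F} and applying the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:mu0}
F(Z)\leq2\big(rx^2+2y^2+2\sqrt{3r/2}\,xy\big)\leq\mu_0\|Z\|_2^2,\qquad\mu_0:=r+2+\sqrt{r^2+2r+4},
\end{equation}
since $\mu_0$ is the largest eigenvalue of this quadratic form in $(x,y)$. For $k=j$, on the other hand, the matrix $Z^\circ=\diag(2,\dotsc,2,r,r)\otimes\one_N$ has $\|Z^\circ\|_2^2=2r\ell$ and
\begin{equation}\label{eq:mu1}
F(Z^\circ)=4r(r+2)^2N=\mu_1\|Z^\circ\|_2^2,\qquad\mu_1:=2(r+2)>\mu_0.
\end{equation}
Let $\mu=\frac12(\mu_0+\mu_1)$. Choose $\eta\in(0,1/v)$, depending only on $r$, so small that
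\[
\mu_0\leq\mu(1-\eta v)\qquad\text{and}\qquad b:=\mu_1(1-\eta v)-\mu(1+\eta^2\mu_1)>0,
\]
and set $\lambda=\eta^2\mu$.

For $k\neq j$, split an arbitrary matrix $K=Z+Y$ into its block-diagonal part and the rest. Since $\ip Z{VZ}=0$ and $\ip Y{VZ}=\ip{\Delta Y}{\Delta^{-1}VZ}$,
\[
\eta\ip K{VK}-\|\Delta K\|_2^2\leq2\eta\sqrt{F(Z)}\,\|\Delta Y\|_2-(1-\eta v)\|\Delta Y\|_2^2\leq\frac{\eta^2F(Z)}{1-\eta v}\leq\lambda\|K\|_2^2,
\]
where the last step uses \eqref{eq:mu0}. By \eqref{eq:form}, $q_{kj}(K)\leq0$.

For $k=j$, let $Y^\circ=\Delta^{-2}VZ^\circ$ and $K_j=Z^\circ+\eta Y^\circ$. Then $\ip{Y^\circ}{VZ^\circ}=\|\Delta Y^\circ\|_2^2=F(Z^\circ)$ and $\|Y^\circ\|_2^2\leq F(Z^\circ)$. By \eqref{eq:form} and \eqref{eq:mu1},
\[
q_{jj}(K_j)\geq\eta^2(1-\eta v)F(Z^\circ)-\lambda\big(\|Z^\circ\|_2^2+\eta^2F(Z^\circ)\big)=2r\eta^2b\,\ell.
\]
Finally, every block of $D$, $G_j$ and $K_j$ is a unitary times a scalar of modulus at most $r+2$. Hence all the operator norms are bounded in terms of the absolute constant $r$.
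\end{proof}

\subsection{States without nearby minorants}

For states whose blocks are ordered, conditional majorization implies an operator version of the familiar inequalities between partial sums.

\begin{proposition}\label{prop:partial}
Suppose that $\rho_1\geq\dotsb\geq\rho_d$, and that $\sigma$ is related to $\rho$ by \eqref{eq:balanced}. Then $\sigma_B=\cN(\rho_B)$, and $\sum_{x\leq k}\sigma_x\leq\cN\big(\sum_{x\leq k}\rho_x\big)$ for every $k$.
\end{proposition}
\begin{proof}
The first claim follows by summing over $x'$ in \eqref{eq:balanced}. For the second, let $\cC_x=\sum_{x'\leq k}\cN_{x'x}$. The maps $\cC_x$ and $\cN-\cC_x$ are positive, and $\sum_x\cC_x=k\cN$. Therefore
\[
\sum_{x'\leq k}\sigma_{x'}=\sum_x\cC_x(\rho_x-\rho_k)+k\cN(\rho_k)\leq\sum_{x\leq k}\cN(\rho_x-\rho_k)+k\cN(\rho_k)=\cN\Big(\sum_{x\leq k}\rho_x\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:q-lower}]
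Apply Proposition~\ref{prop:pairs} with $m=\max\{2,\lceil1/\eps\rceil\}\leq2/\eps$. With $C=2C_0$, the assumption on $n$ gives $n\geq m\ell$, so there are isometries $\iota_1,\dotsc,\iota_m:\C^\ell\to\C^n$ with orthogonal ranges. Let $\kappa=1/(24C_0)$, and define
\[
M_{k,1}=\tfrac12\one+\kappa S_k,\qquad M_{k,2}=\tfrac13\one+\kappa(D-S_k),\qquad M_{k,3}=\tfrac16\one-\kappa D,
\]
and $M_{k,x}=0$ for $x>3$. Then $M_{k,1}\geq\dotsb\geq M_{k,d}\geq0$ and $\sum_xM_{k,x}=\one$. Our state $\rho\in\cS_{d,n}$ is given by
\[
\rho_x=\frac1{m\ell}\sum_{k=1}^m\iota_kM_{k,x}\iota_k^*.
\]
For each $j$, pick an index $j'\neq j$, and let $\rho^{(j)}$ be obtained by replacing $M_{j,x}$ with $M_{j',x}$ in this sum. Only a part of weight $1/m$ is changed, so $\rho^{(j)}\in B_\eps(\rho)$.

For a state $\xi$ and a linear map $K:\C^\ell\to\C^n$, define
\begin{align*}
\Lambda_j(K;\xi):={}&\tr\big[K^*(\xi_1-\tfrac12\xi_B)K\big]+2\tr\big[K^*(\xi_1+\xi_2-\tfrac56\xi_B)KD\big]\\
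&+\kappa\tr\big[K^*\xi_BK(S_j-\lambda\one)\big].
\end{align*}
Substituting the definition of $\rho$ gives
\begin{equation}\label{eq:Lambda-rho}
\Lambda_j(K;\rho)=\frac\kappa{m\ell}\sum_{k=1}^mq_{kj}(\iota_k^*K).
\end{equation}
The same formula holds for $\rho^{(j)}$, with $q_{j'j}$ in place of $q_{jj}$. Hence $\Lambda_j(K;\rho^{(j)})\leq0$ for every $K$.

Let $\sigma$ be an $\eps$-minorant of $\rho$, and fix $j$. Then $\sigma$ is related to $\rho^{(j)}$ by \eqref{eq:balanced}, for some channel $\cN=\sum_aW_a(\cdot)W_a^*$. The blocks of $\rho^{(j)}$ are ordered and $D\geq0$, so Proposition~\ref{prop:partial} yields
\begin{equation}\label{eq:Lambda-sigma}
\Lambda_j(K;\sigma)\leq\sum_a\Lambda_j(W_a^*K;\rho^{(j)})\leq0\qquad\text{for every }K.
\end{equation}

It remains to combine the $m$ tests. We have $\sum_j\Lambda_j(\iota_jK_j;\xi)=\tr[O\xi]$ for the observable
\[
O=\sum_x|x\rangle\langle x|\otimes\sum_{j=1}^m\iota_jK_jE_{j,x}K_j^*\iota_j^*,
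\]
where
\[
E_{j,x}=\big(1_{\{x=1\}}-\tfrac12\big)\one+2\big(1_{\{x\leq2\}}-\tfrac56\big)D+\kappa(S_j-\lambda\one).
\]
The summands act on orthogonal subspaces and $\|E_{j,x}\|\leq3C_0$, so $\|O\|\leq3C_0^3$, regardless of $m$. By \eqref{eq:Lambda-rho}, $\tr[O\rho]=\frac\kappa{m\ell}\sum_jq_{jj}(K_j)\geq\kappa c_0$. By \eqref{eq:Lambda-sigma}, $\tr[O\sigma]\leq0$. We conclude that
\[
T(\rho,\sigma)\geq\frac{\kappa c_0}{6C_0^3}=:c.\qedhere
\]
\end{proof}

\begin{remark}
The proof involves only the diagonal blocks $\langle x|\sigma|x\rangle$. For the order of \cite{GWBG22}, the same bound therefore holds when the minorant may be an arbitrary bipartite quantum state.
\end{remark}

\subsection{A large side system is necessary}

\begin{proof}[Proof of \eqref{eq:q-upper}]
For $\xi\in\cS_{d,n}$, let $\chi(\xi):=T(\xi,u\otimes\xi_B)$, where $u$ is viewed as the state $\one/d$. We first show that for $\xi,\zeta\in\cS_{d,n}$ and $0<t\leq\chi(\xi)/d$,
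\begin{equation}\label{eq:reach}
\|dn\,\zeta-\one\|\leq t/2\quad\implies\quad\zeta\prec_c\xi.
\end{equation}
Since $\chi(\xi)=\sum_x\tr(\xi_x-\xi_B/d)_+$, there are a symbol $x_0$ and a projection $E$ with $\tr[E(\xi_{x_0}-\xi_B/d)]\geq t$. Measure $\{E,\one-E\}$, guess $x_0$ on the first outcome, and guess uniformly on the second. The guess is correct with probability at least $\frac1d+t$. Relabeling the guessed symbol as $1$ and discarding $B$ leaves a probability vector whose first entry is at least $\frac1d+t$. This vector majorizes $te_x+(1-t)u$ for every $x$. By choosing $x$ at random and preparing $B$ accordingly, we can thus reach $t\psi+(1-t)u\otimes\psi_B$ for any $\psi\in\cS_{d,n}$. This state equals $\zeta$ if
\[
\psi=t^{-1}\big(\zeta-(1-t)u\otimes\zeta_B\big).
\]
Under the hypothesis of \eqref{eq:reach}, this operator is positive, because $1-\frac t2\geq(1-t)(1+\frac t2)$. This proves \eqref{eq:reach}.

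Now let $\rho\in\cS_{d,n}$ and $\delta=2d\sqrt{n\eps}$, so that $\delta\geq4\eps$. If $\chi(\rho)\leq\delta$, then $u\otimes\rho_B$ is a minorant within distance $\delta$. Otherwise $\delta<1$, and we take $\sigma=(1-\delta)\rho+\delta\frac{\one}{dn}$, for which $T(\rho,\sigma)\leq\delta$. For any $\xi\in B_\eps(\rho)$,
\[
\sigma=(1-\delta)\xi+\delta\zeta,\qquad\zeta:=\frac{\one}{dn}+\frac{1-\delta}\delta(\rho-\xi).
\]
As $\rho-\xi$ is traceless, $\|\rho-\xi\|\leq\eps$. Hence $\|dn\,\zeta-\one\|\leq dn\eps/\delta=\delta/(4d)$, and in particular $\zeta$ is a state. Moreover, $\chi(\xi)\geq\chi(\rho)-2\eps\geq\delta/2$. So \eqref{eq:reach} applies with $t=\delta/(2d)$, and $\zeta\prec_c\xi$. Mixing the corresponding operation with the identity gives $\sigma\prec_c\xi$.
\end{proof}

\appendix

\section{A least element for a bit with classical side information}\label{app:binary}

For $d=2$, Theorem~\ref{thm:classical} gives a bound that is linear in $\eps$. In this case the radius need not be enlarged at all.

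\begin{proposition}
For every $P\in\cJ_{2,n}$ and $\eps>0$, the ball $B_\eps(P)$ contains an $\eps$-minorant of $P$.
\end{proposition}
\begin{proof}
On $\cP$, each $\varphi\in\cF$ is a non-decreasing convex function of the bias $|p_1-p_2|$. Up to an additive constant, it is therefore a uniform limit of non-negative combinations of the functions $g_t(p)=(|p_1-p_2|-t)_+$ with $t\in[0,1]$. So it suffices to verify the inequalities in \eqref{eq:characterization} for these. The quantity
\[
g_t[Q]=\sum_y\max\big\{0,\ (1-t)Q_{1y}-(1+t)Q_{2y},\ (1-t)Q_{2y}-(1+t)Q_{1y}\big\}
\]
is a maximum of linear functions of $Q$ with coefficients in $[-1-t,1-t]$, an interval of length $2$. Hence $g_t[Q]\geq(g_t[P]-2\eps)_+$ for all $Q\in B_\eps(P)$.

Let $t_*\geq0$ be minimal such that $g_{t_*}[P]\leq2\eps$. Form $R$ by running the majorization flow on each $p^y$ until its bias is at most $t_*$. Then $\TV(P,R)=\frac12g_{t_*}[P]\leq\eps$. For $t\geq t_*$ we have $g_t[R]=0$. For $0\leq t<t_*$ we have $g_t[R]=g_t[P]-g_{t_*}[P]=g_t[P]-2\eps$. In both cases $g_t[R]\leq g_t[Q]$.
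\end{proof}

\end{document}
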